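# CLAIM-CONDITIONED AUDIT RATES FROM ONE MAXIMAL INEQUALITY: A SHORT PROOF FOR QUOTIENT TRACK-AND-STOP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit of a mean-field equilibrium claim must control its error at every time, and it should stop as soon as the available experiments permit. The main theorem for the MF-CAPA auditor gives both guarantees on a finite model class. Its rate proof passes through divergence of the sample counts, the strong law of large numbers, consistency of maximum likelihood, and an imported tracking argument. We prove the full theorem, for the same algorithm and constant, without these four steps. Ville's inequality, which validity already requires, bounds every log-likelihood ratio from below at all times. A three-case inspection of the last execution of each experiment then controls the allocation. The proof is self-contained and needs only finite KL divergences. It also gives the matching expected-time bound, which the original analysis does not establish.

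**Keywords:** equilibrium auditing, sequential experimental design, Track-and-Stop, Ville's inequality

## 1 INTRODUCTION

A mean-field game solver outputs a policy and a population flow. The MF-CAPA framework [1] asks whether executable trajectory experiments support the claim that this pair is an approximate equilibrium. Its auditor maintains a confidence set of models and stops once they all agree on the claim. The main result, Theorem 4.4 of [1], states that the verdict is wrong with probability at most $\delta$, and that the auditor almost surely stops within $(T_c^*+o(1))\log(1/\delta)$ episodes as $\delta\downarrow0$. Here $T_c^*$ is the characteristic time of the claim.

The difficulty is that estimation and allocation depend on each other. The established proof separates them through a chain of limits. Forced exploration makes all counts diverge, and the strong law then makes the estimate consistent. A tracking argument gives convergence of the sampling proportions. A second use of the strong law gives the growth of the evidence.

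Two observations shorten this chain. First, the auditor consults its estimate only after checking that no experiment is under-sampled. The lower bound on the counts is therefore available, without proof, whenever it matters. Second, both estimation and stopping need only a *lower* bound on log-likelihood ratios. Ville's inequality supplies one for all times and under any sampling rule.

**Contributions.**

1. We prove Theorem 4.4 of [1], including the tracking property of its algorithm, from two short lemmas. No limit theorem for sample averages and no outside tracking result is used.
2. We remove the second-moment assumption and the hypothesis that the true class is identified.
3. We deduce that the same auditor has asymptotically optimal expected stopping time. We include a short proof of the lower bound, Theorem 4.3 of [1], so that this conclusion is also self-contained.

## 2 RELATED WORK AND BOUNDARY

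**Equilibrium auditing.** The audit contract, the confidence sequence, the algorithm, and both theorems come from [1]. We keep its validity argument and its observation that a maximum-likelihood model always belongs to the confidence set. Our simplification concerns the rate.

**Sequential experimental design.** The max–min information constant is due to Chernoff [5], who also used fractional moments of likelihood ratios to control stopping times. Nitinawarat et al. [13] prove expected first-order optimality for a randomized finite-hypothesis test under a second-moment condition. Track-and-Stop is due to Garivier and Kaufmann [7]. Recent finite-sample analyses of cumulative tracking combine a tracking lemma with sequences of good events [11; 14]. Degenne and Serré [6] attain optimal rates in much more general models with a different algorithm, and Balsubramani [3] also revisits Chernoff's finite setting. Expected optimality is thus a familiar phenomenon. Our corollary establishes it for the particular auditor of [1].

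**Borrowed techniques.** Lemma A.2 is an adaptive form of Lundberg's ruin bound, proved by the exponential-supermartingale method [8; 9; 15]. Bounding the excess of each count and then using their fixed total is the idea behind direct tracking [2; 7]. Looking at the last pull of an arm is a standard bandit device; see, for example, [4]. The lower bound is the change-of-measure argument of [7; 10], written with a variational inequality for KL divergence [12]. What we add is the combination: one pathwise inequality, applied inside the last-pull argument, makes separate exploration and consistency results unnecessary.

## 3 THE FINITE AUDIT CONTRACT

Fix a policy–flow claim $c$. In a model $M$, let $G_M(c)$ be its best-response gap and $C_M(c)$ its flow residual. For tolerances $\epsilon_1,\epsilon_2$, put
$$\rho_M(c)=\max\{G_M(c)-\epsilon_1,\ C_M(c)-\epsilon_2\}.$$
The verdict $v(M)$ is CERTIFY when $\rho_M(c)\le0$ and REFUTE when $\rho_M(c)\ge\gamma$, where $\gamma>0$ is a fixed margin. We consider a finite class $\mathcal M$ in which every model has a verdict and both verdicts occur. Write $\mathcal A(M,c)=\{M':v(M')\ne v(M)\}$.

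**Observation interface.** There is a finite library $\mathcal B$ of $K$ experiments. At episode $t$ the auditor chooses $B_t$ predictably and observes $Y_t$, whose conditional law under $M$ is $P_M^{B_t}$. For each $b$, the laws $P_M^b$ are mutually absolutely continuous, with densities $p_M^b$ and finite pairwise KL divergences. These conditions follow from the assumptions of [1].

Let $N_b(t)$ be the number of executions of $b$ in the first $t$ episodes. Models are *observationally equivalent*, written $M\sim M'$, if their laws agree under every experiment.

**Definition 3.1 (Correct audit).** An audit is $\delta$-correct if, under each $M\in\mathcal M$, it returns the verdict opposite to $v(M)$ with probability at most $\delta$. Its decisive time $\tau$ is the number of episodes before it returns a verdict, with $\tau=\infty$ if it never does.

## 4 CLAIM-CONDITIONED RATES

The information and characteristic time of the claim are
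$$
D_c^*(M,c)=\max_{w\in\Delta(\mathcal B)}\ \min_{M'\in\mathcal A(M,c)}\ \sum_b w_b\,\mathrm{KL}(P_M^b\|P_{M'}^b),
\qquad T_c^*(M,c)=\frac1{D_c^*(M,c)}, \tag{1}
$$
where $\Delta(\mathcal B)$ is the probability simplex.

### 4.1 THE LOWER BOUND

**Theorem 4.1 (Lower bound; Theorem 4.3 of [1]).** *Let $0<\delta<1/2$. If a $\delta$-correct audit has $\mathbb E_M\tau<\infty$, then*
$$
D_c^*(M,c)\,\mathbb E_M\tau\ \ge\ \mathrm{kl}(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}.
$$
*In particular, a finite expected decisive time requires $D_c^*(M,c)>0$.*

Appendix A.2 gives the proof. The main theorem does not depend on it.

### 4.2 ANYTIME VALIDITY AND THE ALMOST-SURE RATE

Let $\Lambda_t(M)=\prod_{s\le t}p_M^{B_s}(Y_s)$, and let $q$ be a positive prior on $\mathcal M$. For $0<\delta<1$, define
$$
E_t(M)=\sum_{M'\ne M}\frac{q(M')}{1-q(M)}\,\frac{\Lambda_t(M')}{\Lambda_t(M)},
\qquad \mathcal C_t(\delta)=\{M:E_t(M)<1/\delta\}. \tag{2}
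$$
The auditor stops at the first time $\tau_\delta$ at which $\mathcal C_t(\delta)$ is nonempty and all its members share a verdict. It returns that verdict.

For each model choose a maximizer $w(M)$ in Equation (1), using the same one throughout each observational class. Such a choice exists. In a class with one verdict all members face the same optimization problem, and in a class with both verdicts every allocation has value zero.

**Algorithm 1** (allocation rule of [1]). After $s\ge0$ episodes, choose $B_{s+1}$ as follows, with any tie-breaking rule.

- *Forced step.* If $\min_bN_b(s)<\sqrt s/K$, run a least-sampled experiment.
- *Tracking step.* Otherwise, take a maximizer $\widehat M_s$ of $\Lambda_s$ and run an experiment with the largest deficit $s\,w_b(\widehat M_s)-N_b(s)$.

This rule does not involve $\delta$. Running it forever defines all the times $\tau_\delta$ on one experiment stream.

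**Theorem 4.2 (Main theorem; Theorem 4.4 of [1]).** *Let $M\in\mathcal M$ be the true model.*

*(a) For every predictable allocation and every $0<\delta<1$,*
$$\mathbb P_M\{M\in\mathcal C_t(\delta)\text{ for all }t\}\ge1-\delta.$$
*Consequently the audit is $\delta$-correct.*

*(b) Suppose that $D_c^*(M,c)>0$ and that $(N_b(t)/t)_b$ converges almost surely to a maximizer in Equation (1). Then $\tau_\delta<\infty$ almost surely for every $0<\delta<1$. On a common stream with $\delta$-independent allocation,*
$$
\limsup_{\delta\downarrow0}\frac{\tau_\delta}{\log(1/\delta)}\le T_c^*(M,c)\quad\text{almost surely}. \tag{3}
$$

*(c) If $D_c^*(M,c)>0$, Algorithm 1 satisfies the convergence hypothesis of (b).*

Appendix A.3 contains the whole proof. For each $\theta<1$, every log-likelihood ratio stays above $\theta$ times its accumulated KL information, minus a single finite random variable $W$. A tracking step can therefore use a wrong class only up to a time of order $W^2$. The same inequality gives the stopping rate. Table 1 compares the two arguments.

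**Table 1:** Ingredients of the rate proof.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Exploration | Divergence of every count | No result needed |
| Estimation | Strong law, then consistency | One line of Lemma A.3 |
| Tracking | Appeal to the deficit-tracking argument (cf. [7]) | Three one-line cases in Lemma A.3 |
| Growth of evidence | Strong law with limiting proportions | Lemma A.2, from the inequality used for validity |

### 4.3 MATCHING EXPECTED TIME

It is noted in [1] that an expected-time upper bound would need further tail control. The variable $W$ has an exponential tail, so no further assumption is needed.

**Corollary 4.3 (Expected rate).** *If $D_c^*(M,c)>0$, then Algorithm 1 has $\mathbb E_M\tau_\delta<\infty$ for every $0<\delta<1$, and*
$$
\lim_{\delta\downarrow0}\frac{\mathbb E_M\tau_\delta}{\log(1/\delta)}=T_c^*(M,c).
$$

Appendix A.4 obtains this by taking expectations in a pathwise bound.

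**Limitations and conclusion.** One maximal inequality and one counting argument give the validity, the almost-sure rate, and the expected upper rate of the quotient auditor. As in [1], the model class is finite and contains the truth. Finiteness matters here because the proof uses the smallest positive KL divergence from the true model. Nearly equivalent nuisance models can make the lower-order terms large, and we have not optimized those terms.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been checked in a proof assistant.

## A PROOFS

### A.1 NOTATION AND THE MAXIMAL INEQUALITY

Let $\mathcal F_t$ be generated by the first $t$ episodes and the auditor's random seed, whose law does not depend on the model. Thus $B_t$ is $\mathcal F_{t-1}$-measurable. Fix the true model $M$, and abbreviate $\mathbb P=\mathbb P_M$, $\mathbb E=\mathbb E_M$, $\mathcal A=\mathcal A(M,c)$, and $D=D_c^*(M,c)$. Write $\mathbb E^b$ for integration against $P_M^b$.

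For $M'\in\mathcal M$, set
$$
\ell_b(M')=\log\frac{p_M^b}{p_{M'}^b},\qquad d_b(M')=\mathbb E^b\ell_b(M')=\mathrm{KL}(P_M^b\|P_{M'}^b),
$$
$$
Z_t(M')=\log\frac{\Lambda_t(M)}{\Lambda_t(M')},\qquad I_t(M')=\sum_bN_b(t)\,d_b(M').
$$
We omit $M'$ when it is fixed. At episode $t$, the evidence $Z$ changes by $\ell_{B_t}(Y_t)$ and the information $I$ by $d_{B_t}$. Note that $\mathbb E^be^{-\ell_b}=1$, and that $d_b\ge0$ with equality exactly when $\ell_b=0$ almost surely.

**Lemma A.1 (Ville [15]).** *If $X$ is a nonnegative supermartingale with $X_0=1$, then $\mathbb P\{\exists t:X_t\ge x\}\le1/x$ for every $x>0$.*

*Proof.* Let $\sigma$ be the first time with $X_t\ge x$. Then $x\,\mathbb P\{\sigma\le n\}\le\mathbb EX_{\sigma\wedge n}\le1$. Let $n\to\infty$. □

### A.2 CHANGE OF MEASURE

*Proof of Theorem 4.1.* Fix $M'\in\mathcal A$. Both $\{\tau\ge t\}$ and $B_t$ are determined by $\mathcal F_{t-1}$, so summing conditional means gives $\mathbb EZ_\tau=\sum_b\mathbb EN_b(\tau)\,d_b$. Fubini's theorem applies because $\mathbb E\tau\cdot\max_b\mathbb E^b|\ell_b|<\infty$.

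Let $A$ be the event that the audit returns $v(M)$. Correctness and $\mathbb P\{\tau<\infty\}=1$ give $\mathbb P(A)\ge1-\delta$ and $\mathbb P_{M'}(A)\le\delta$. Put $a=(1-\delta)/\delta>1$, and let $U$ equal $a$ on $A$ and $1/a$ elsewhere. Changing measure on each event $\{\tau=t\}$ yields
$$
\mathbb E[Ue^{-Z_\tau}]=\mathbb E_{M'}[U\mathbf 1\{\tau<\infty\}]\le\delta a+(1-\delta)/a=1.
$$
Apply $\log x\le x-1$ to $x=Ue^{-Z_\tau}$ and take expectations:
$$
\sum_b\mathbb EN_b(\tau)\,d_b(M')=\mathbb EZ_\tau\ge\mathbb E\log U\ge(1-2\delta)\log a.
$$
The numbers $\mathbb EN_b(\tau)$ sum to $\mathbb E\tau$. By Equation (1), the minimum of the left side over $M'\in\mathcal A$ is at most $D\,\mathbb E\tau$. □

### A.3 ANYTIME VALIDITY AND THE RATE

Fix $\theta\in(0,1)$, and define the largest shortfall of evidence,
$$W=\max_{M'\in\mathcal M}\ \sup_{t\ge0}\ \{\theta I_t(M')-Z_t(M')\}\ \ge0.$$
By definition,
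$$
Z_t(M')\ge\theta I_t(M')-W\qquad\text{for all }t\text{ and }M'. \tag{4}
$$

**Lemma A.2 (Finite shortfall).** *There is $\lambda>0$ such that, under any predictable allocation, $\mathbb P\{W>x\}\le|\mathcal M|e^{-\lambda x}$ for all $x>0$. In particular, $W<\infty$ almost surely.*

*Proof.* As $\lambda$ decreases from $1$ to $0$, the function $(1-e^{-\lambda\ell_b})/\lambda$ increases from the integrable function $1-e^{-\ell_b}$ to $\ell_b$. By monotone convergence its mean tends to $d_b$. The mean is therefore at least $\theta d_b$ for small $\lambda$; when $d_b=0$, both are zero. Choose one $\lambda$ that works for the finitely many pairs $(b,M')$. Then
$$
\mathbb E^be^{-\lambda\ell_b}\le1-\lambda\theta d_b\le e^{-\lambda\theta d_b}.
$$
Hence $e^{\lambda(\theta I_t-Z_t)}$ is a nonnegative supermartingale starting at $1$. Apply Lemma A.1 at level $e^{\lambda x}$ and sum over $M'$. □

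When $D>0$, let $d_{\min}$ be the smallest positive number among the $d_b(M')$, and put $R=(KW/(\theta d_{\min}))^2$.

**Lemma A.3 (Last execution).** *If $D>0$, then under Algorithm 1, for all $b$ and $t$,*
$$
N_b(t)\le t\,w_b(M)+\sqrt t+R+1. \tag{5}
$$

*Proof.* We may assume $N_b(t)>0$. Let $s+1\le t$ be the last episode up to $t$ that ran $b$, so that $N_b(t)=N_b(s)+1$. There are three ways in which $b$ could have been chosen.

1. *A forced step.* Then $N_b(s)<\sqrt s/K\le\sqrt t$.
2. *A tracking step with $\widehat M_s\sim M$.* The deficits sum to zero, so the largest is nonnegative. Thus $N_b(s)\le s\,w_b(M)\le t\,w_b(M)$.
3. *A tracking step with $\widehat M_s\not\sim M$.* Some experiment separates $\widehat M_s$ from $M$. Since the step was not forced, that experiment has been run at least $\sqrt s/K$ times. Maximality of the likelihood and Equation (4) give
$$0\ge Z_s(\widehat M_s)\ge\theta d_{\min}\sqrt s/K-W.$$
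Thus $N_b(s)\le s\le R$. □

The pseudocode in [1] can also be read with $s+1$ in place of $s$ in the threshold and the targets. The deficits then sum to one, and the same three cases apply because $s+1\le t$.

*Proof of Theorem 4.2.*

(a) Since $\mathbb E^be^{-\ell_b}=1$, each $e^{-Z_t(M')}$ is a nonnegative martingale starting at $1$. So is their convex combination $E_t(M)$. Lemma A.1 at level $1/\delta$ gives the coverage bound. A unanimous set that contains $M$ has verdict $v(M)$.

(b) Let $t<\tau_\delta$. A maximum-likelihood model has $E_t\le1<1/\delta$, so $\mathcal C_t(\delta)$ is nonempty. As the audit has not stopped, this set contains both verdicts, and hence some $M'\in\mathcal A$. Keeping only the term of $M$ in $E_t(M')$ gives
$$q(M)\,e^{Z_t(M')}\le E_t(M')<1/\delta.$$
By Equation (4),
$$
\theta\min_{M'\in\mathcal A}I_t(M')<\log\frac1{\delta\,q(M)}+W\qquad\text{for all }t<\tau_\delta. \tag{6}
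$$
The proportions converge to a maximizer, so almost surely there is a finite $t_0$ such that $\min_{\mathcal A}I_t\ge\theta Dt$ for all $t\ge t_0$. Equation (6) then gives
$$
\tau_\delta\le1+t_0+\frac{\log(1/\delta)+\log(1/q(M))+W}{\theta^2D},
$$
which is almost surely finite by Lemma A.2. On a common stream, neither $t_0$ nor $W$ depends on $\delta$. The limit superior in Equation (3) is therefore almost surely at most $1/(\theta^2D)$. Let $\theta\uparrow1$ along a sequence.

(c) Lemmas A.2 and A.3 give $\limsup_tN_b(t)/t\le w_b(M)$ almost surely, for every $b$. The proportions and the weights both sum to one, so $N_b(t)/t\to w_b(M)$ for every $b$. □

### A.4 EXPECTED STOPPING TIME

*Proof of Corollary 4.3.* Subtract from $t$ the bounds in Equation (5) for all experiments other than $b$. This gives
$$N_b(t)\ge t\,w_b(M)-K(\sqrt t+R+1).$$
Put $\kappa=K\max_{M'}\sum_bd_b(M')$. Then
$$
\min_{M'\in\mathcal A}I_t(M')\ \ge\ Dt-\kappa(\sqrt t+R+1)\ \ge\ \theta Dt-\kappa(R+1)-\frac{\kappa^2}{4(1-\theta)D},
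$$
where the second step is the arithmetic–geometric mean inequality. Insert this into Equation (6). Since $R$ is a constant multiple of $W^2$ and $W\le1+W^2$, there is a deterministic $C_\theta<\infty$, independent of $\delta$, such that
$$
\tau_\delta\le\frac{\log(1/\delta)}{\theta^2D}+C_\theta(1+W^2).
$$
Lemma A.2 gives $\mathbb EW^2\le2|\mathcal M|/\lambda^2$, so $\mathbb E\tau_\delta$ is finite. Take expectations, divide by $\log(1/\delta)$, let $\delta\downarrow0$, and then let $\theta\uparrow1$. This yields
$$\limsup_{\delta\downarrow0}\frac{\mathbb E\tau_\delta}{\log(1/\delta)}\le\frac1D.$$
The audit is $\delta$-correct by Theorem 4.2(a), and $\mathrm{kl}(1-\delta,\delta)/\log(1/\delta)\to1$. Theorem 4.1 therefore gives the matching limit inferior. □
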